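# Optimal evaluation counts for common solutions of minimization, equilibrium and variational inequality problems with separate tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how often each member of a finite consistent family of smooth convex minimization problems, mixed equilibrium problems and inverse strongly monotone variational inequalities must be evaluated to find an approximate common solution in a real Hilbert space. Suppose that a common solution lies within distance $R$ of the starting point and that problem $i$ is to be solved up to a fixed point residual $\varepsilon_i\le R$. Let $\delta_i$ be the larger of $\varepsilon_i$ and the second smallest tolerance. The three kinds of problem then cost, respectively, of the order of $R/\sqrt{\varepsilon_i\delta_i}$ gradients, $R/\delta_i$ resolvents and $R^2/(\varepsilon_i\delta_i)$ operator values. Here the objectives are convex and smooth on the whole space, resolvent parameters are unrestricted, and projections onto the constraint set are not counted.

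One randomized multistep method attains all these bounds simultaneously in expectation, with constants independent of the number of problems. In high dimension each bound is optimal in the worst case, even for randomized methods that know all the other problems. A restarted scheme converges in mean square to the common solution selected by a strongly positive operator.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping is nonexpansive if it is $1$-Lipschitz. A mapping $B:C\to H$ is $\mu$-inverse strongly monotone ($\mu$-ism) if
$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2,\qquad\forall x,y\in C.$$
A bounded linear operator $A$ is $\bar\gamma$-strongly positive if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

The variational inequality problem (VIP) for $B$ asks for $x\in C$ with
$$\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
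It is a special case of the generalized mixed equilibrium problem (GMEP) of Peng and Yao [17],
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.2}$$
For $B=0$, this is the mixed equilibrium problem (MEP).

We keep the conditions used in [1]. The bifunction $\Theta$ vanishes on the diagonal, satisfies $\Theta(x,y)+\Theta(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. The function $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Either $C$ is bounded or the coercivity condition (B1) of [1] holds. By [5], for $r>0$ and $x\in H$ there is then exactly one point $y=T_rx\in C$ such that
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle y-x,z-y\rangle\ge0,\qquad\forall z\in C.$$

The third problem is the convex minimization problem (CMP)
$$\min_{x\in C}f(x),\tag{1.3}$$
where $f$ is convex and has a Lipschitz gradient.

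The article [1] considers the set $\Omega$ of common solutions of a CMP, finitely many GMEPs and finitely many VIPs. Under its control conditions, its multistep schemes converge strongly to the point $\tilde x\in\Omega$ determined by
$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\qquad\forall p\in\Omega,\tag{1.4}$$
where $A$ is $\bar\gamma$-strongly positive with $\bar\gamma\in(1,2)$. The explicit scheme evaluates every problem once per iteration, whatever its kind. This raises a question: *how many evaluations does each problem really need, and does saving on one problem force us to spend more on another?*

Give problem $i$ its own tolerance $\varepsilon_i\le R$, where $R$ bounds the initial distance to $\Omega$, and put
$$\delta_i=\max\Big\{\varepsilon_i,\ \min_{j\ne i}\varepsilon_j\Big\}.$$
In the model of Section 3, which allows randomization and does not count projections onto $C$, the dimension-free answer is the following number $\kappa_i$.

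| Problem $i$ | One call returns | $\kappa_i$ |
|---|---|---|
| CMP, with $f$ convex and smooth on $H$ | a value and a gradient | $R/\sqrt{\varepsilon_i\delta_i}$ |
| MEP | $T_rx$, for any chosen $r>0$ | $R/\delta_i$ |
| VIP or GMEP, with $B$ ism | a value of $B$ and a resolvent | $R^2/(\varepsilon_i\delta_i)$ |

Theorem 3.2 attains all these orders with one method. Theorem 3.3 shows that none of them can be lowered in the worst case, however much is spent on the other problems. So there is no trade-off between the problems, and their number does not affect the cost of any one of them. Only the problem with the smallest tolerance is sensitive to the other tolerances, and only through the second smallest one. Theorem 3.4 shows that the underlying residual estimate is compatible with convergence to $\tilde x$.

For a single problem, the order $R/\varepsilon$ is attained by Halpern's iteration and is optimal [7, 12, 16]. For a single CMP, the order $\sqrt{R/\varepsilon}$ is attained in [10, 11]. These correspond to the endpoint $\delta_i=R$ of the table.

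The closest work on separate evaluation counts concerns one variational inequality whose operator is a *sum*. Lan and Ouyang [9] separate the cost of a gradient from that of a monotone operator. Kovalev and Borodich [8] treat $m$ summands, with a factor $6^m$ in each count; see also [14]. These results bound a gap function of the sum. Here the existence of a common solution allows us to control every individual residual at its own tolerance, with no factor depending on $m$.

Several of our tools are borrowed. The gradient steps use the snapshot coupling of Allen-Zhu [2], and the resolvent steps are of the kind used by Defazio [6]. The treatment of a random comparison point is in the spirit of [13]. The lower bounds use randomly rotated chains with flat zones, as in Woodworth and Srebro [18]; see [15] for chains under affine constraints.

## 2. Preliminaries

We write $a\lesssim b$ or $a=O(b)$ if $a\le cb$ for an **absolute** constant $c$. We use the demiclosedness principle [4]: if $S$ is a nonexpansive self-mapping of a closed convex set, $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $Sx=x$.

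The resolvent $T_r$ is nonexpansive, and its fixed points are the solutions of the MEP [5].

**Lemma 2.1.** *If $y=T_rx$ and $y'=T_{r'}x'$, then*
$$\Big\langle\frac{x-y}{r}-\frac{x'-y'}{r'},\,y-y'\Big\rangle\ge0.$$
*In particular, $\|y-T_1y\|\le\|x-y\|/r$.*

*Proof.* Test the inequality defining $y$ at $y'$ and the one defining $y'$ at $y$. Add them and use the monotonicity of $\Theta$. For the last assertion, take $x'=y$ and $r'=1$. ∎

The next facts are standard. See [4, Theorem 18.15] for (i) and for the descent inequality that gives (ii). Part (iii) is the accelerated method of [3], whose proof is valid in any Hilbert space.

**Lemma 2.2.** *Let $f:H\to\mathbb R$ be convex with $1$-Lipschitz gradient, and let $S=P_C(I-\nabla f)$.*

(i) *For all $x,y\in H$,*
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.$$
*In particular, $\nabla f$ is $1$-ism.*

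(ii) *For $x\in C$, we have $\frac12\|x-Sx\|^2\le f(x)-f(Sx)$.*

(iii) *If $p$ minimizes $f$ over $C$ and $z\in C$ is given, then $N$ gradient evaluations at points of $C$ produce $x\in C$ with $f(x)-f(p)\lesssim\|z-p\|^2/N^2$.*

The following two lemmas reduce a residual while controlling how far the point moves. The first rests on the known potential for Halpern's iteration [7, 12], and the second on accumulative regularization [10].

**Lemma 2.3.** *Let $S:C\to C$ be nonexpansive and $\ell\ge1$. For $z\in C$, put $y_0=z$, $y_k=(z+kSy_{k-1})/(k+1)$ and $Wz=y_\ell$. Then $W$ is nonexpansive, fixes every fixed point of $S$, and satisfies*
$$\|Wz-SWz\|\le\tfrac2\ell\|z-Wz\|.$$

*Proof.* The first two assertions follow by induction. Put $g_k=y_k-Sy_k$. Then
$$k(y_k-y_{k-1})=z-y_k-kg_{k-1},\qquad(k+1)(y_k-y_{k-1})=z-y_{k-1}-kg_{k-1}.$$
Multiply the inequality $\langle g_k-g_{k-1},y_k-y_{k-1}\rangle\ge\frac12\|g_k-g_{k-1}\|^2$ by $k(k+1)$ and substitute these identities. This gives $\Phi_k\le\Phi_{k-1}$, where
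$$\Phi_k=(k+1)\big[\tfrac k2\|g_k\|^2+\langle g_k,y_k-z\rangle\big].$$
Since $\Phi_0=0$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.4.** *Let $f$ and $S$ be as in Lemma 2.2, and suppose that $f$ attains its minimum over $C$. Let $z\in C$, $\lambda\ge1$ and $\Delta=\sqrt{2\lambda(f(z)-\min_Cf)}$. With $O(\sqrt\lambda)$ gradient evaluations in $C$, one can compute $x\in C$ such that*
$$\|x-z\|\le2\Delta,\qquad\|x-Sx\|\le6\Delta/\lambda.$$

*Proof.* Let $J=\lceil\log_2\lambda\rceil$, $\sigma_k=2^k/\lambda$ and $c_0=z$. Given $c_0,\dots,c_k$, let $q_k$ minimize
$$\phi_k=f+\sum_{j\le k}\tfrac{\sigma_j}2\|\cdot-c_j\|^2$$
over $C$. Comparing $\phi_0(q_0)$ with $\phi_0(z)$ gives $\|c_0-q_0\|\le\Delta$.

For $k<J$, the function $\phi_k$ is $\sigma_k$-strongly convex with $3$-Lipschitz gradient. By Lemma 2.2(iii), $O(\sigma_k^{-1/2})$ evaluations give $c_{k+1}\in C$ with $\|c_{k+1}-q_k\|\le\frac14\|c_k-q_k\|$. The total cost is $O(\sqrt\lambda)$.

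The minimality of $q_k$ and $q_{k+1}$ implies $\|c_{k+1}-q_{k+1}\|\le\|c_{k+1}-q_k\|$. Hence $\|c_k-q_k\|\le4^{-k}\Delta$ and $\|c_{k+1}-c_k\|\le\frac54\,4^{-k}\Delta$. Summing, we obtain $\|c_J-z\|\le2\Delta$ and $\|q_J-c_j\|\le2\cdot4^{-j}\Delta$. Since $q_J=P_C(q_J-\nabla\phi_J(q_J))$,
$$\|q_J-Sq_J\|\le\sum_{j\le J}\sigma_j\|q_J-c_j\|\le4\Delta/\lambda.$$
As $I-S$ is $2$-Lipschitz and $4^{-J}\le1/\lambda$, the point $x=c_J$ has both properties. ∎

**Lemma 2.5.** *Let $C$ be the closed ball of radius $3R$ about $0$. Let $B$ be $1$-ism, with $Bp=0$ for some $\|p\|\le R$. Then $\|Bz\|\le3\|z-P_C(z-Bz)\|$ for all $z\in C$.*

*Proof.* Put $z^+=P_C(z-Bz)$, $e=z-z^+$ and $\nu=e-Bz$. We may assume $\|Bz\|\ge\|e\|$. Then $\langle Bz,z^+-p\rangle\ge\|Bz\|^2-\langle Bz,e\rangle\ge0$. Either $\nu=0$, or $\|z^+\|=3R$ and $\nu$ is a positive multiple of $z^+$. In both cases,
$$2R\|\nu\|\le\langle\nu,z^+-p\rangle\le\langle e,z^+-p\rangle\le4R\|e\|.$$
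Thus $\|Bz\|\le\|e\|+\|\nu\|\le3\|e\|$. ∎

## 3. Main results

Let $m\ge2$, and split $\{1,\dots,m\}$ into three possibly empty sets $\mathcal M,\mathcal E,\mathcal V$. The standing assumptions are as follows.

- For $i\in\mathcal M$, problem $i$ is the CMP for a convex $f_i:H\to\mathbb R$ with $L_i$-Lipschitz gradient, and $S_i=P_C(I-L_i^{-1}\nabla f_i)$. A call returns $f_i$ and $\nabla f_i$ at a point of $C$. Dividing $f_i$ by $L_i$, we assume $L_i=1$.
- For $i\in\mathcal E$, problem $i$ is an MEP with resolvents $T^i_r$, and $S_i=T^i_1$. A call returns $T_r^ix$ for any chosen $r>0$ and $x\in H$.
- For $i\in\mathcal V$, problem $i$ is a GMEP, possibly a VIP, with a $\mu_i$-ism mapping $B_i$, and $S_i=T^i_{\mu_i}(I-\mu_iB_i)$. A call evaluates $B_i$ at a point of $C$ and then evaluates one resolvent.
- The set $\Omega$ of common solutions is nonempty, $x_0\in C$, $d(x_0,\Omega)\le R$, and $\varepsilon_1,\dots,\varepsilon_m\in(0,R]$.
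- $A$ is $\bar\gamma$-strongly positive with $\bar\gamma>1$. We put $G=A-I$ and $\gamma=\bar\gamma-1$. This operator is needed only for Theorem 3.4.

Each $S_i:C\to C$ is nonexpansive, and its fixed points are the solutions of problem $i$. Put $\rho_i(x)=\|x-S_ix\|$. A point $x\in C$ is an *$\varepsilon$-solution* if $\rho_i(x)\le\varepsilon_i$ for all $i$.

A *method* knows $C$, $x_0$, $R$, the tolerances and the constants $L_i,\mu_i$. It chooses its calls and its output by arbitrary measurable, possibly randomized, rules. Only calls are counted.

We now define the basic scheme. Choose positive integers $n_1,\dots,n_m$ and numbers $r_i>0$ for $i\in\mathcal E$. Put
$$\theta=\tfrac1{18},\qquad\omega_i=n_i^2/K\quad(i\in\mathcal M),\qquad\omega_i=n_i/K\quad(i\notin\mathcal M),$$
where the integer $K$ is a multiple of every $n_i^2$, $i\in\mathcal M$, and is so large that $\sum_i\omega_i\le1$. In the *plain* scheme, $s=0$. In the *anchored* scheme, we also require $K\ge4\|G\|^2/\gamma^2$ and put $s=4/(\gamma K)$.

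First make one sweep through $\mathcal M$: start with $x=x_0$ and, for each $i\in\mathcal M$ in turn, store $g_i=\nabla f_i(x)$ and replace $x$ by $P_C(x-g_i)$. Then set $w_0=x_0$ and compute
$$\begin{cases}z_t=P_C\big[(I-sG)w_{t-1}-\theta\sum_i\omega_iu_{i,t}\big],\\ w_t=z_t-\theta h_t,\end{cases}\qquad t=1,\dots,K.\tag{3.1}$$
The output is $\bar z=K^{-1}\sum_tz_t$.

At step $t$, independently of the past, at most one index is drawn, and index $i$ has probability $\pi_{i,t}$. If $i$ is drawn, then
$$h_t=\frac{\omega_i}{\pi_{i,t}}\,d_{i,t},\qquad d_{i,t}:=v_{i,t}-u_{i,t}.$$
If no index is drawn, then $h_t=0$. The probabilities, the stored vectors $u_{i,t}$ and the trial vectors $v_{i,t}$ are defined as follows.

- **For $i\in\mathcal V$:** $\pi_{i,t}=\omega_i$, $u_{i,t}=0$ and $v_{i,t}=\frac12(z_t-S_iz_t)$.
- **For $i\in\mathcal E$:** $\pi_{i,t}=\omega_i$, $u_{i,1}=0$ and $v_{i,t}=(I-T^i_{n_ir_i})(z_t+u_{i,t})$. We set $u_{i,t+1}=v_{i,t}$ if $i$ is drawn, and $u_{i,t+1}=u_{i,t}$ otherwise.
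- **For $i\in\mathcal M$:** divide time into blocks $J_{i,k}=\{t:(k-1)^2<\omega_it\le k^2\}$, $1\le k\le n_i$. Let $a_{i,k}$ be the mean of the $z_t$ over the first $k$ blocks, with $a_{i,0}=x_0$. For $t\in J_{i,k}$, put
$$\pi_{i,t}=\frac{\omega_i}{2k-1}=\frac1{|J_{i,k}|},\qquad y_{i,t}=\frac{(k-1)^2a_{i,k-1}+(2k-1)z_t}{k^2},\qquad v_{i,t}=\nabla f_i(y_{i,t}).$$
The stored vector is $u_{i,t}=g_i$ if $k=1$, and $u_{i,t}=\nabla f_i(a_{i,k-1})$ if $k\ge2$.

Only the trial vector of the drawn index is computed. Hence **the expected number of calls to problem $i$ is at most $2n_i$.**

We measure the output by
$$\mathcal R(x)=\sum_{i\in\mathcal M}n_i^2\big(f_i(x)-\min_Cf_i\big)+\sum_{i\in\mathcal E}n_i^2\|x-T^i_{r_i}x\|^2+\sum_{i\in\mathcal V}n_i\rho_i(x)^2.$$

**Proposition 3.1.** *Let $p\in\Omega$ and $R_p^2=\|x_0-p\|^2+Ks\|Gp\|^2/\gamma$. Both schemes satisfy*
$$\mathbb E\,\mathcal R(\bar z)\lesssim R_p^2.\tag{3.2}$$
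*The anchored scheme also satisfies*
$$\mathbb E\|\bar z-p\|^2\le\tfrac12\|x_0-p\|^2+\tfrac2\gamma\,\mathbb E\langle Gp,p-\bar z\rangle.\tag{3.3}$$
*These assertions remain true if the $S_i$, $i\in\mathcal V$, are replaced by any nonexpansive self-mappings of $C$ that fix $p$.*

*Proof.* All random variables below take finitely many values. Let $\mathbb E_t$ denote expectation conditional on the draws before step $t$. These draws determine $z_t$, $u_{i,t}$ and $v_{i,t}$. Put $\xi_t=h_t-\mathbb E_th_t$, so that
$$h_t+\sum_i\omega_iu_{i,t}=\xi_t+\sum_i\omega_iv_{i,t}.$$
For $q\in C$ and $T\le K$, define
$$X_i^T(q)=\omega_i\sum_{t\le T}\langle v_{i,t},z_t-q\rangle,\qquad Y_i^T=\sum_{t\le T}\frac{\omega_i^2}{\pi_{i,t}}\|d_{i,t}\|^2,$$
$$\Gamma^T(q)=s\sum_{t\le T}\big(\gamma\|z_t-q\|^2+2\langle Gq,z_t-q\rangle\big).$$
Note that $\mathbb E\sum_{t\le T}\|h_t\|^2=\sum_i\mathbb EY_i^T$. We omit the index $i$ when a single problem is under discussion.

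*Step 1: a pathwise inequality.* The characterization of the projection gives
$$2\Big\langle sGw_{t-1}+\theta\sum_i\omega_iu_{i,t},z_t-q\Big\rangle\le\|w_{t-1}-q\|^2-\|z_t-q\|^2-\|z_t-w_{t-1}\|^2.$$
Write $w_{t-1}=q+(z_t-q)+(w_{t-1}-z_t)$. Strong positivity, Young's inequality and $s\|G\|^2\le\gamma$ give
$$2s\langle Gw_{t-1},z_t-q\rangle\ge2s\langle Gq,z_t-q\rangle+s\gamma\|z_t-q\|^2-\|z_t-w_{t-1}\|^2.$$
Combine these with the expansion of $\|w_t-q\|^2=\|z_t-q-\theta h_t\|^2$ and sum over $t$. For every outcome and every $q\in C$,
$$\|w_T-q\|^2+\Gamma^T(q)+2\theta\sum_iX_i^T(q)\le\|x_0-q\|^2+\theta^2\sum_{t\le T}\|h_t\|^2-2\theta\sum_{t\le T}\langle\xi_t,z_t-q\rangle.\tag{3.4}$$

*Step 2: comparison with $p$.* For $i\in\mathcal V$, the mapping $Q=\frac12(I-S_i)$ is $1$-ism and vanishes at $p$. Hence
$$X^T(p)\ge Y^T.\tag{3.5}$$

For $i\in\mathcal E$, we have $T_{nr}(z_t+u_t)=z_t-d_t$. Lemma 2.1 gives $\langle v_t,z_t-d_t-p\rangle\ge0$. Moreover,
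$$2\omega\langle v_t,d_t\rangle=\omega\big(\|v_t\|^2-\|u_t\|^2+\|d_t\|^2\big)=\mathbb E_t\|u_{t+1}\|^2-\|u_t\|^2+\omega\|d_t\|^2.$$
Therefore
$$\mathbb EX^T(p)\ge\mathbb E\,\omega\sum_{t\le T}\langle v_t,d_t\rangle=\tfrac12\mathbb E\|u_{T+1}\|^2+\tfrac12\mathbb EY^T.\tag{3.6}$$

For $i\in\mathcal M$, put $b_i=\|g_i-\nabla f_i(p)\|^2$. Since $p=P_C(p-\nabla f_i(p))$ and $\nabla f_i$ is $1$-ism, the step of the initial sweep that uses $f_i$ decreases the squared distance to $p$ by at least $b_i$. Thus $\sum_ib_i\le\|x_0-p\|^2$.

Let $F=f-f(q)$. For $t\in J_k$, the definitions of $y_t$ and $D_f$ yield the identity
$$\omega\langle v_t,z_t-q\rangle=\pi_t\big[k^2F(y_t)-(k-1)^2F(a_{k-1})\big]+\pi_t(k-1)^2D_f(a_{k-1},y_t)+\omega D_f(q,y_t).\tag{3.7}$$
The mean of $y_t$ over $J_k$ is $a_k$. By convexity, the first term on the right, summed over $J_k$, is at least $k^2F(a_k)-(k-1)^2F(a_{k-1})$. Its sum over all $t\le K$ is therefore at least $n^2F(\bar z)$. In particular,
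$$X^K(\bar z)\ge0.\tag{3.8}$$

Now take $q=p$, so that $F\ge0$ on $C$. An incomplete block $J_k$ contributes at least $-(k-1)^2F(a_{k-1})$ to the sum of the first terms. Thus that sum is nonnegative for every $T$.

For $k\ge2$, Lemma 2.2(i) and $2k-1\le3(k-1)$ show that the second term in (3.7) is at least
$$\theta\pi_t(2k-1)^2\|d_t\|^2=\theta\omega^2\|d_t\|^2/\pi_t.$$
For $k=1$, the same lemma gives $\|d_t\|^2\le4D_f(p,y_t)+2b_i$, so the third term is at least $\theta\omega(\|d_t\|^2-2b_i)$. Since $\omega|J_1|=1$, we obtain
$$X^T(p)\ge\theta Y^T-2\theta b_i.\tag{3.9}$$
When $T=K$, the quantity $n^2(f(\bar z)-f(p))$ may be added on the right.

Insert (3.5), (3.6) and (3.9) into the expectation of (3.4). This gives
$$\mathbb E\Big[\|w_T-p\|^2+\Gamma^T(p)+\theta^2\sum_iY_i^T+\theta\sum_{i\in\mathcal E}\|u_{i,T+1}\|^2\Big]\le2\|x_0-p\|^2.\tag{3.10}$$
For $T=K$, we may add $2\theta\sum_{i\in\mathcal M}n_i^2(f_i(\bar z)-f_i(p))$ inside the brackets.

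In the anchored case, $\Gamma^K(p)\ge4\|\bar z-p\|^2+\frac8\gamma\langle Gp,\bar z-p\rangle$, which proves (3.3).

In both cases, $\Gamma^T(p)\ge-Ks\|Gp\|^2/\gamma$. Hence the part of (3.2) belonging to $\mathcal M$ holds, and, uniformly in $t$,
$$\sum_i\mathbb EY_i^K\lesssim R_p^2,\qquad\sum_{i\in\mathcal E}\mathbb E\|u_{i,t}\|^2\lesssim R_p^2,\qquad\mathbb E\|z_t-p\|^2\lesssim R_p^2.\tag{3.11}$$
The last estimate uses $z_t=w_t+\theta h_t$. By convexity, it also holds with $\bar z$ in place of $z_t$.

*Step 3: comparison with $\bar z$.* Since (3.4) holds pathwise, we may take $q=\bar z$ and $T=K$. We have $\Gamma^K(\bar z)\ge0$. The martingale differences $\xi_t$ are orthogonal, so
$$\Big|\mathbb E\sum_t\langle\xi_t,z_t-\bar z\rangle\Big|=\Big|\mathbb E\Big\langle\sum_t\xi_t,p-\bar z\Big\rangle\Big|\le\Big(\sum_i\mathbb EY_i^K\Big)^{1/2}\big(\mathbb E\|\bar z-p\|^2\big)^{1/2}.$$
Together with (3.11), this yields
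$$\sum_i\mathbb EX_i^K(\bar z)\lesssim R_p^2.\tag{3.12}$$

For $i\in\mathcal V$, the relation $\sum_t(z_t-\bar z)=0$ gives
$$X^K(\bar z)=\omega\sum_t\langle Qz_t-Q\bar z,z_t-\bar z\rangle\ge\omega\sum_t\|Qz_t-Q\bar z\|^2\ge\tfrac n8\rho_i(\bar z)^2-Y^K.\tag{3.13}$$

For $i\in\mathcal E$, put $e=\bar z-T_r\bar z$, $\alpha=\omega\sum_td_t$ and $\bar u=K^{-1}\sum_tu_t$. Lemma 2.1, with parameters $nr$ and $r$, gives
$$\langle v_t-ne,\ z_t-\bar z+e-d_t\rangle\ge0.$$
Multiply by $\omega$ and sum, using $K^{-1}\sum_tv_t=\bar u+\alpha/n$. The result is
$$X^K(\bar z)\ge n^2\|e\|^2-n\big\langle e,\bar u+(1+\tfrac1n)\alpha\big\rangle+\omega\sum_t\langle v_t,d_t\rangle.$$
The last sum has nonnegative expectation by (3.6). Young's inequality now gives
$$\mathbb EX^K(\bar z)\ge\tfrac12n^2\mathbb E\|e\|^2-\mathbb E\|\bar u\|^2-4\mathbb E\|\alpha\|^2.\tag{3.14}$$
If $\chi_t$ is the indicator that $i$ is drawn at step $t$, then $u_{K+1}-\alpha=\sum_t(\chi_t-\omega)d_t$. Orthogonality gives
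$$\mathbb E\|\alpha\|^2\le2\mathbb E\|u_{K+1}\|^2+2\mathbb EY^K.$$
By (3.11), the subtracted terms in (3.13) and (3.14), summed over all indices, have expectation $O(R_p^2)$. Substituting (3.8), (3.13) and (3.14) into (3.12) completes the proof of (3.2). ∎

We can now attain all entries of the table at once.

**Theorem 3.2.** *Under the standing assumptions, there is a randomized method that stops almost surely, returns an $\varepsilon$-solution, and makes $O(\kappa_i)$ calls in expectation to problem $i$, simultaneously for $i=1,\dots,m$. The implied constant is absolute.*

*Proof.* Choose $i$ with the smallest tolerance, and write $\varepsilon=\varepsilon_i$, $\delta=\delta_i$ and $\lambda=\delta/\varepsilon$. For $j\ne i$, we have $\delta_j=\varepsilon_j\ge\delta$.

Run the plain scheme. By (3.2) and Markov's inequality, there is an absolute constant $c$ such that $\mathcal R(\bar z)\le cR^2$ with probability at least $\frac12$. We choose the parameters so that this event guarantees success.

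For $j\ne i$, take $n_j$ to be a sufficiently large absolute multiple of $\lceil\kappa_j\rceil$, and take $r_j=1$ if $j\in\mathcal E$. On the event above, $\rho_j(\bar z)\le\varepsilon_j/2$; for $j\in\mathcal M$, this uses Lemma 2.2(ii). Since $\rho_j$ is $2$-Lipschitz, it remains to compute $x\in C$ with
$$\|x-\bar z\|\le\delta/4,\qquad\rho_i(x)\le\varepsilon.\tag{3.15}$$

If $i\in\mathcal M$, choose $n_i=O(R/\sqrt{\varepsilon\delta})$ so that $f_i(\bar z)-\min_Cf_i\le\varepsilon\delta/128$ on the event. In Lemma 2.4, we then have $\Delta\le\delta/8$, which gives (3.15). The additional cost is $O(\sqrt\lambda)$, and $\sqrt\lambda\le\kappa_i$ because $\delta\le R$.

If $i\in\mathcal E$, take $r_i=\lambda$ and choose $n_i=O(R/\delta)$ so that $\|\bar z-T^i_\lambda\bar z\|\le\delta/4$ on the event. By Lemma 2.1, $x=T^i_\lambda\bar z$ satisfies (3.15).

If $i\in\mathcal V$, run the scheme with $S_i$ replaced by the mapping $W$ of Lemma 2.3, where $\ell=\lceil\lambda\rceil$. Choose $n_i=O(R^2/\delta^2)$ so that $\|\bar z-W\bar z\|\le\delta/4$ on the event. Then $x=W\bar z$ satisfies (3.15). Each evaluation of $W$ costs $\ell$ calls, so the expected cost is $O(\lambda R^2/\delta^2)=O(\kappa_i)$.

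Finally, test $x$ with one call to each problem, and repeat independently if the test fails. Each trial succeeds with probability at least $\frac12$, so repetition at most doubles each expected count. ∎

The next theorem shows that unlimited work on the other problems cannot lower the order of any count.

**Theorem 3.3.** *Fix $m\ge2$, the partition $\mathcal M,\mathcal E,\mathcal V$, the radius $R$, tolerances in $(0,R]$ and an index $i$. Let $d$ be sufficiently large, $H=\mathbb R^d\times\mathbb R^d$, $x_0=0$, and let $C$ be the closed ball of radius $3R$ about $0$.*

*Every method that returns an $\varepsilon$-solution with probability at least $2/3$ on all admissible instances makes, on some instance, at least*
$$\tfrac12\lfloor\kappa_i/100\rfloor$$
*calls to problem $i$ in expectation. This holds even if the method is given all the other problems explicitly. For $i\in\mathcal V$, the hard problem can be taken to be a VIP.*

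*Proof.* Write $\varepsilon=\varepsilon_i$, $\delta=\delta_i$, $\kappa=\kappa_i$ and $n=\lfloor\kappa/100\rfloor$. We may assume $n\ge1$ and, by scaling, that all $L_j$ and $\mu_j$ equal $1$. Points of $H$ are written $z=(x,y)$.

Choose $j\ne i$ with $\varepsilon_j\le\delta$. According to its kind, let problem $j$ be given by $f_j(z)=\frac12\|y\|^2$, by the indicator $\varphi_j$ of $\{y=0\}$, or by $B_jz=(0,y)$. All data not mentioned, including those of the remaining problems, are zero. Then $\rho_j(z)=\|y\|$ on $C$, so every $\varepsilon$-solution satisfies $\|y\|\le\delta$.

Let $e_1,\dots,e_n$ be orthonormal in $\mathbb R^d$, and put
$$\eta=\frac R{\sqrt n},\qquad\tau=\frac\eta{4n},\qquad|z|_k=\big(\langle e_k,x\rangle^2+\langle e_k,y\rangle^2\big)^{1/2}.$$
Let $\sigma=1$ if $i\in\mathcal E$, and $\sigma=\sqrt{\varepsilon/\delta}\le1$ otherwise.

*Step 1: instances in which every $\varepsilon$-solution satisfies $|z|_n>\tau/4$.* In the residual estimates of this step, $z\in C$ satisfies $\|y\|\le\delta$ and $|z|_n\le\tau/4$. We show that $\rho_i(z)>\varepsilon$.

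For $i\in\mathcal M\cup\mathcal E$, define
$$\ell_1(z)=\eta-\langle e_1,x-\sigma y\rangle,\qquad\ell_k(z)=\langle e_{k-1},x+\sigma y\rangle-\langle e_k,x-\sigma y\rangle\quad(2\le k\le n).$$
All these functions vanish at $p=(\eta\sum_ke_k,0)$, and $\|p\|=R$. The linear part of $(\ell_k)_k:H\to\mathbb R^n$ has norm at most $2$. Put $\beta_k=(\ell_k(z)-\tau)_+$. From
$$\sum_k\ell_k(z)=\eta-\langle e_n,x-\sigma y\rangle+2\sigma\sum_{k<n}\langle e_k,y\rangle$$
we get
$$\|\beta\|\ge\frac{\eta-(n+1)\tau-2\sigma\sqrt n\,\delta}{\sqrt n}\ge\frac R{2n}-2\sigma\delta.\tag{3.16}$$

If $i\in\mathcal M$, take $f_i=\frac18\sum_k(\ell_k-\tau)_+^2$. This function is convex, has $1$-Lipschitz gradient, and satisfies $\nabla f_i(p)=0$. The second component of $\nabla f_i(z)$ is $\frac\sigma4\sum_k(\beta_k+\beta_{k+1})e_k$, where $\beta_{n+1}=0$. By (3.16),
$$\|\nabla f_i(z)\|\ge\tfrac\sigma4\|\beta\|\ge\varepsilon\Big(\frac\kappa{8n}-\frac12\Big)>3\varepsilon.$$
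Lemma 2.5 gives $\rho_i(z)>\varepsilon$.

If $i\in\mathcal E$, let $\varphi_i$ be the indicator of $Z=\{z\in C:\ell_k(z)\le\tau\text{ for all }k\}$. Then $p\in Z$ and $T^i_r=P_Z$ for every $r$. By (3.16),
$$\rho_i(z)\ge\tfrac12\|\beta\|\ge\delta\Big(\frac\kappa{4n}-1\Big)>\varepsilon.$$

If $i\in\mathcal V$, fix a unit vector $b\in\mathbb R^d$ independently of the $e_k$. Put $\psi_k(x)=(\langle e_k,x\rangle-\tau)_+$ and
$$U(x,y)=\Big(\eta e_1+\sum_{k<n}\psi_k(x)e_{k+1},\ \ \sqrt{1-\sigma^2}\,y+\sigma\big(\psi_n(x)-\tfrac34\eta\big)b\Big).$$
For two arguments with difference $(\Delta x,\Delta y)$, the squared distance between the values is at most
$$\sum_{k<n}\langle e_k,\Delta x\rangle^2+\big(\sqrt{1-\sigma^2}\,\|\Delta y\|+\sigma|\langle e_n,\Delta x\rangle|\big)^2\le\|\Delta x\|^2+\|\Delta y\|^2.$$
Thus $B_i=\frac12(I-U)$ is $1$-ism. It vanishes at $p=(\sum_k(\eta-(k-1)\tau)e_k,0)$, and $\|p\|\le R$. At our point $z$ we have $\psi_n(x)=0$. Since $1-\sqrt{1-\sigma^2}\le\sigma^2$, the second component gives
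$$2\|B_iz\|\ge\tfrac34\sigma\eta-\sigma^2\delta=\varepsilon\big(\tfrac34\sqrt{\kappa/n}-1\big)>6\varepsilon.$$
Lemma 2.5 again gives $\rho_i(z)>\varepsilon$.

In all three cases $p\in\Omega$, so the instances are admissible.

*Step 2: each call reveals at most one direction.* Choose $(e_1,\dots,e_n)$ uniformly at random, and fix the random seed of the method.

Define the $k$th truncation of problem $i$ as follows. For $i\in\mathcal M\cup\mathcal E$, retain only $\ell_1,\dots,\ell_k$. For $i\in\mathcal V$, replace $\psi_l$ by zero for $l\ge k$. This truncation depends only on $e_1,\dots,e_k$.

Simulate the method, answering its $k$th call to problem $i$ with the $k$th truncation. For $k\le n$, let $q_k$ be the point of that call. If the method has already stopped, let $q_k$ be its output. If it neither stops nor makes that call, let $q_k=0$. Then $q_k$ depends only on $e_1,\dots,e_{k-1}$.

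Let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$, and let $q_k^\perp$ be the component of $q_k$ orthogonal to $E_{k-1}\times E_{k-1}$. For $l\ge k$, the conditional expectation of $|q_k|_l^2$ given $e_1,\dots,e_{k-1}$ is $\|q_k^\perp\|^2/(d-k+1)$. Put $\zeta=\tau/(12R)$, and take $d\ge n+6n^2/\zeta^2$. By Markov's inequality, with probability at least $5/6$,
$$|q_k|_l\le\zeta\|q_k^\perp\|\qquad(1\le k\le l\le n).\tag{3.17}$$

We claim that on this event the simulated answers are the true ones. If $i\in\mathcal M\cup\mathcal V$, then $\|q_k\|\le3R$, so $|q_k|_l\le\tau/4$ for $l\ge k$. Every omitted term therefore contributes zero to the answer.

If $i\in\mathcal E$, the query may lie outside $C$. Let $w$ be its projection onto $C\cap\{\ell_1,\dots,\ell_k\le\tau\}$. The point $p$ satisfies all these constraints strictly, so the multiplier rule gives
$$w=\vartheta\Big(q_k-\sum_{l\le k}\nu_l\nabla\ell_l\Big)$$
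with $\vartheta\in(0,1]$ and $\nu_l\ge0$. Taking components orthogonal to $E_k\times E_k$ and using (3.17), we find $\vartheta\sqrt{1-\zeta^2}\,\|q_k^\perp\|\le3R$. Hence $\vartheta\|q_k^\perp\|\le4R$.

Because $\sigma=1$, the vectors $\nabla\ell_l$ are mutually orthogonal. Thus, for $l>k$,
$$\ell_l(w)=\vartheta\ell_l(q_k)\le2\sqrt2\,\zeta\vartheta\|q_k^\perp\|\le8\sqrt2\,\zeta R<\tau.$$
So $w\in Z$, and therefore $w=P_Zq_k$. This proves the claim.

On the event (3.17), an output in $C$ produced after fewer than $n$ calls satisfies $|z|_n\le\tau/4$. By Step 1, it is not an $\varepsilon$-solution. The method therefore makes at least $n$ calls with probability at least $\frac23-\frac16=\frac12$, over the seed and the instance together. For some instance, its expected number of calls is at least $n/2$. ∎

We finally return to the selection problem (1.4).

**Theorem 3.4.** *Under the standing assumptions, let $\tilde x$ be the unique solution of (1.4). For $k\ge1$, let $x_k$ be the output of the anchored scheme started at $x_{k-1}$, with fresh random draws, $r_i=1$, and deterministic budgets $n_{i,k}$ satisfying $n_{i,k+1}\ge2n_{i,k}$. Then*
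$$\mathbb E\|x_k-\tilde x\|^2\to0.$$
*Computing $x_1,\dots,x_k$ takes at most $4n_{i,k}$ calls to problem $i$ in expectation, and*
$$\mathbb E\Big[\sum_{i\in\mathcal M\cup\mathcal E}n_{i,k}^2\rho_i(x_k)^2+\sum_{i\in\mathcal V}n_{i,k}\rho_i(x_k)^2\Big]\lesssim\|x_0-\tilde x\|^2+\frac{\|(A-I)\tilde x\|^2}{(\bar\gamma-1)^2}.\tag{3.18}$$

*Proof.* The count follows by summing a geometric series. Put $a_k=\mathbb E\|x_k-\tilde x\|^2$ and $g=\|G\tilde x\|/\gamma$. Applying (3.3) conditionally on $x_{k-1}$ gives
$$a_k\le\tfrac12a_{k-1}+\tfrac2\gamma\mathbb E\langle G\tilde x,\tilde x-x_k\rangle.\tag{3.19}$$
The last term is at most $2g\sqrt{a_k}\le\frac14a_k+4g^2$. By induction, $a_k\le\max\{a_0,16g^2\}$. Now (3.2) and Lemma 2.2(ii) give (3.18).

Thus $\{x_k\}$ is bounded in the Hilbert space of square-integrable $H$-valued random variables, and $x_k-S_ix_k\to0$ in that space for every $i$. Each $S_i$ acts nonexpansively on the closed convex set of $C$-valued variables. By demiclosedness, every weak cluster point takes values in $\Omega$ almost surely. Hence (1.4) implies
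$$\limsup_k\mathbb E\langle G\tilde x,\tilde x-x_k\rangle\le0.$$
From (3.19) we get $\limsup_k a_k\le\frac12\limsup_k a_k$, so $a_k\to0$. ∎

**Remark 3.5.** Suppose that all tolerances equal $\varepsilon$ and that the family contains a CMP and a VIP. Fix the auxiliary operators and parameter sequences of the explicit scheme of [1]. If its $N$th iterate is an $\varepsilon$-solution for all instances in the setting of Theorem 3.3, then $N\ge\frac12\lfloor R^2/(100\varepsilon^2)\rfloor$. That scheme uses $N$ gradients, whereas the method of Theorem 3.2 uses $O(R/\varepsilon)$ in expectation.

**Remark 3.6.** The hard instance in Theorem 3.3 depends on $i$, so the theorem concerns each count separately and does not assert that one instance forces their sum. Theorem 3.4 gives rates for the residuals, and no rate for the distance to $\tilde x$.
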